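# An Order Barrier for Elliptic Control Problems with Cellwise Bounds on Uniform Meshes, and Its Attainment in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

Falk's piecewise constant scheme replaces the pointwise bounds on a control by their cell means. We determine how far the $L^2$ error in the state can be reduced by any other choice of cell bounds made independently of the target. On uniform meshes in two and three dimensions, the best worst-case order is exactly $3/2$ for bounds in $H^1\cap L^\infty$, and exactly $(4-s)/(3-s)$ for bounds in $C^{1,s-1}$, $1<s<2$. Cell means give only the orders $1$ and $s$.

## 1. Introduction

This paper concerns elliptic control problems with the constraint $\xi_0(x)\le v(x)\le \xi_1(x)$. They are approximated by quadratic programs having one unknown and two bounds for each cell of a mesh of width $k$.

Falk [6] took for these bounds the cell means of $\xi_0$ and $\xi_1$. For $\xi_i\in H^1\cap L^\infty$, he proved that discretizing the control in this way causes $L^2$ errors $O(k)$ in both the control and the state. For the control this is best possible. For the state one may hope for $O(k^2)$, because the cell mean of the optimal control produces a state of that accuracy. Meyer and Rösch [10] obtained second order for constant bounds, under an assumption on the active set; see also [5]. We know of no published estimate beyond first order for Falk's class of bounds.

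We show that second order cannot be reached, however the cell bounds are computed from $\xi_0$ and $\xi_1$. We also show that a program of exactly the same size and form does better than Falk's. On uniform meshes in dimensions two and three, the exact worst-case orders of the state error are as follows.

| Regularity of $\xi_0,\xi_1$ | Cell means | Best cell bounds independent of the target |
|---|---|---|
| $H^1\cap L^\infty$ | $k$ | $k^{3/2}$ |
| $C^{1,s-1}$, $1<s<2$ | $k^s$ | $k^{(4-s)/(3-s)}$ |

The lower bounds hold in every dimension. The upper bounds hold on general quasi-uniform meshes in dimensions two and three, with no assumption on the active set. The best cell bounds are obtained by an existence argument.

Section 2 fixes the notation, and Section 3 reduces the state error to a difference of two projections. The barrier is proved in Section 4, and cell bounds attaining it are produced in Section 5. Section 6 treats the cell means. Section 7 discusses the scope of the estimates.

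## 2. Formulation of the Problem and of Its Approximations

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_m$ for the norm of $H^m(\Omega)$.

As in [6], $A$ is a uniformly elliptic operator of second order with coefficients in $C^\infty(\bar\Omega)$, whose Dirichlet problem is uniquely solvable. Its solution operator $S$ and the adjoint $S^*$ are then isomorphisms of $L^2(\Omega)$ onto $X=H^2(\Omega)\cap H^1_0(\Omega)$. Given $\nu>0$ and $f,Z_d\in L^2(\Omega)$, put
$$y(v)=S(f+v),\qquad J(v)=\|y(v)-Z_d\|^2+\nu\|v\|^2 .$$
The optimal control $u$ minimizes $J$ over $K=\{v:\xi_0\le v\le\xi_1\text{ a.e.}\}$. The functions $\xi_0\le\xi_1$ belong to one of the spaces
$$Y^1=H^1(\Omega)\cap L^\infty(\Omega),\qquad Y^s=C^{1,s-1}(\bar\Omega)\quad(1<s<2).$$
Throughout, $1\le s<2$ and
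$$\beta=\frac{4-s}{3-s}=1+\frac1{3-s}.$$

For $0<k\le1/2$, let $\Omega$ be divided, up to a null set, into disjoint domains $T$, called cells. Let $x_T$ be the centroid of $T$. Let $U_k$ be the space of cellwise constant functions and $M$ the operator of taking cell means. With fixed $c_0,C_0>0$, we assume

(i) $\operatorname{diam}T\le k$ and $|T|\ge c_0k^N$;

(ii) $\|v-Mv\|_{L^2(T)}\le C_0k\|\nabla v\|_{L^2(T)}$ for $v\in H^1(T)$.

In Section 4 only, we also assume

(iii) there is a fixed ball $D$, with $\bar D\subset\Omega$, such that the centroids of the cells contained in $D$ lie on equally spaced parallel hyperplanes of spacing at least $c_0k$.

Condition (iii) is all that we require of a uniform mesh. It holds if the cells in $D$ are simplices or parallelepipeds with vertices in $k\mathcal L$, for a fixed lattice $\mathcal L$.

A *box* is a set
$$B=\{v\in U_k: a\le v\le b\},\qquad a,b\in U_k,\quad a\le b.$$
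We denote by $u_B$ the minimizer of $J$ over $B$. Falk's set $K_k$ is the box with $a=M\xi_0$ and $b=M\xi_1$. Until Section 7 the state equation is solved exactly. The letters $c,C$ denote positive constants independent of $k$.

## 3. Reduction to an Estimate for Two Projections

For $a\le b$, write
$$[t]_a^b=t+(a-t)_+-(t-b)_+ \tag{1}$$
for the point of $[a,b]$ nearest to $t$. The $L^2$ projections onto $K$ and $B$ are $P_Kq=[q]_{\xi_0}^{\xi_1}$ and $P_Bq=[Mq]_a^b$. The necessary and sufficient optimality conditions are $u=P_Kq$ and $u_B=P_Bq_B$, where
$$q=-\nu^{-1}S^*(y(u)-Z_d),\qquad q_B=-\nu^{-1}S^*(y(u_B)-Z_d). \tag{2}$$

**LEMMA 1.** *With $q$ as in (2), and constants depending only on $\Omega$, $A$ and $\nu$,*
$$c\,\|y(u)-y(u_B)\|\le\sup_{0\ne\phi\in X}\frac{|(P_Kq-P_Bq,\phi)|}{\|\phi\|_2}\le C\,\|y(u)-y(u_B)\|.$$

*Proof.* Put $e=y(u)-y(u_B)$ and $r=S(P_Kq-P_Bq)$. Then
$$e=r+S(P_Bq-P_Bq_B),\qquad S^*e=-\nu(q-q_B).$$
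Since $P_B$ is monotone,
$$\|e\|^2=(r,e)-\nu(P_Bq-P_Bq_B,\,q-q_B)\le\|r\|\,\|e\|.$$
Since $P_B$ is nonexpansive, $\|r\|\le(1+\|S\|^2/\nu)\|e\|$. Finally, $\|r\|$ is equivalent to the supremum, because $S^*$ is an isomorphism onto $X$. ∎

Every $q\in X$ arises in (2): it suffices to take
$$Z_d=y(P_Kq)+\nu A^*q. \tag{3}$$
If $f=0$, the $\xi_i$ are uniformly bounded, and $q$ is bounded in $W^{2,\infty}$, then this target is bounded in $L^\infty$ by elliptic regularity.

## 4. A Lower Bound Valid for Every Choice of Cell Bounds

**THEOREM 1.** *Let $N\ge1$, $1\le s<2$, $f=0$ and $\xi_1=3$, and assume (i) and (iii).*

(a) *For every sufficiently small $k$ there is a smooth $\xi_0$, with $0\le\xi_0\le1$ and $\|\xi_0\|_{Y^s}+\|\nabla\xi_0\|_\infty\le C$, having the following property. For every box $B$ there is a target with $\|Z_d\|_\infty\le C$ and*
$$\|y(u)-y(u_B)\|\ge ck^\beta .$$

(b) *Consider a sequence of meshes with $k_n\le2^{-n}$. There is one Lipschitz function $\xi_0\in Y^s$ such that, for every sequence of boxes $B_n$ on these meshes, one target $Z_d\in L^\infty(\Omega)$ gives*
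$$\|y(u)-y(u_{B_n})\|\ge ck_n^\beta|\log k_n|^{-2N-8}\quad\text{for all large }n.$$

The function $\xi_0$ will be a sawtooth. Functions $q$ that run along one tooth force the cell bounds to stay near the centroid values of $\xi_0$, which lie in an arithmetic progression. Constant functions $q$ cross all the teeth and force the cell bounds to spread out between the terms of that progression. The next lemma measures the conflict.

**LEMMA 2.** *Suppose that $D$ in (iii) has radius one. Fix $\phi\ge0$ in $C_0^\infty(\frac12D)$ with $\int\phi=1$. For small $k$ there is $\xi_0\in C_0^\infty(D)$, bounded as in Theorem 1(a), with the following property. For all $a\le b$ in $U_k$, some $q\in C_0^\infty(D)$ satisfies $|q|\le3$, $\|q\|_{C^2}\le C$ and*
$$\big|(\max(q,\xi_0)-[Mq]_a^b,\ \phi)\big|\ge ck^\beta. \tag{4}$$

*Proof.* Choose coordinates in which the hyperplanes are $x_1\in\kappa\mathbb Z$. After subdividing the spacing, we may assume $c_0k\le\kappa\le2c_0k$.

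Let $\lambda$ be the largest multiple of $\kappa$ not exceeding $k^{1/(3-s)}$, and put $\sigma=\lambda^{s-1}$ and $\eta=\sigma\kappa$. Let $\ell$ be the largest multiple of $\lambda$ not exceeding $\sigma$. Then
$$k/\lambda\to0,\qquad \sigma/2\le\ell\le\sigma\le1,\qquad c\lambda^2\le\eta\le C\lambda^2. \tag{5}$$

Let $\vartheta>0$ be a small constant, to be fixed below. Take a smooth 1-periodic function $\Theta$ with $0\le\Theta\le1$ and $\Theta(t)=t$ on $[\vartheta,1-\vartheta]$. Take $\chi\in C_0^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac34D$. Define
$$\xi=\sigma\lambda\,\Theta(x_1/\lambda),\qquad w=\sigma\ell\,\Theta(x_1/\ell),\qquad \xi_0=\chi\xi,$$
$$q_{j,t}=\chi\,(t+jw)\qquad(j=0,1,\ \ |t|\le2).$$
The derivatives of $\xi_0$ of order $m\le2$ are $O(\lambda^{s-m})$, so $\xi_0$ has the required bounds. By (5), so do all the $q_{j,t}$. Let $I_j(t)$ denote the inner product in (4) for $q=q_{j,t}$.

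We test $I_0$ and $I_1$ with two functions. Put
$$F_0(t)=\sin^2(\pi t/\eta)\quad\text{if }0\le t\le\sigma\lambda,$$
$$F_1(t)=\cos^2(\pi t/\eta)\quad\text{if }|t-n\sigma\lambda|\le\eta/2\text{ for an integer }|n|\le\ell/\lambda,$$
and let both vanish elsewhere. Since $\sigma\lambda/\eta$ is an integer, these are $C^{1,1}$ functions with values in $[0,1]$ and support in $(-2,2)$. Counting their arches and using (5), we find
$$\int\big(|F_0''|+|F_1''|\big)\,dt\le\frac C\eta\Big(\frac\lambda\kappa+\frac\ell\lambda\Big)\le\frac C{k\lambda}. \tag{6}$$

For either function, integration by parts gives
$$\int[t+z]_a^b\,F''(t)\,dt=F(a-z)-F(b-z),\qquad \int\max(t+z,\xi)\,F''(t)\,dt=F(\xi-z).$$
On every cell meeting the support of $\phi$ we have $\chi=1$. Discarding the nonnegative terms that contain $b$, we obtain
$$\sum_{j=0}^1\int I_jF_j''\,dt\ge\int Q\phi\,dx, \tag{7}$$
where
$$Q=F_0(\xi)+F_1(\xi-w)-F_0(a)-F_1(a-Mw).$$

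Call $x\in\frac12D$ *regular* if both $x_1/\lambda$ and $x_1/\ell$ are at distance at least $2\vartheta$ from $\mathbb Z$. The other points of $\frac12D$ have measure at most $C\vartheta$, with $C$ depending only on $N$.

Suppose that $k\le\vartheta\lambda$ and that $x$ is regular. On the whole cell containing $x$,
$$\xi=\sigma(x_1-n\lambda),\qquad w=\sigma(x_1-n'\ell)$$
for some integers $n,n'$. Thus $\xi-w$ is a multiple of $\sigma\lambda$ of modulus at most $\sigma\ell$, and
$$F_0(\xi)=\sin^2(\pi x_1/\kappa),\qquad F_1(\xi-w)=1.$$
Moreover, $Mw=w(x_T)\in\eta\mathbb Z$. Whatever the value of $a$, it follows that
$$F_0(a)+F_1(a-Mw)\le\sin^2(\pi a/\eta)+\cos^2(\pi a/\eta)=1.$$

Hence $Q\ge\sin^2(\pi x_1/\kappa)$ at regular points, while $Q\ge-2$ everywhere. Since $\int\phi\sin^2(\pi x_1/\kappa)\,dx\to1/2$, we can fix $\vartheta$ so that the right side of (7) is at least $1/4$ for small $k$. By (6), $|I_j(t)|\ge ck\lambda\ge ck^\beta$ for some $j$ and $t$. ∎

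*Proof (Theorem 1).* For (a), dilate $D$ to radius one and apply Lemma 2. Since $|q|\le3$, we have $P_Kq=\max(q,\xi_0)$. Choose $Z_d$ by (3) and use Lemma 1.

For (b), choose disjoint balls $D_n\subset D$ of radii $r_n=cn^{-2}\le1$. Dilating $D_n$ to radius one changes the $n$th mesh width to $k_n/r_n$, which tends to zero. Thus Lemma 2 applies for large $n$. Let $\xi^{(n)}$ and $\phi^{(n)}$ be its functions, carried back to $D_n$.

Given $B_n$, with bounds $a_n$ and $b_n$, let $q^{(n)}$ be the function that the lemma associates with $a_n/r_n^2$ and $b_n/r_n^2$, also carried back. Put
$$\xi_0=\sum r_n^2\xi^{(n)},\qquad q=\sum r_n^2q^{(n)}.$$
The supports are disjoint. Hence $\xi_0$ is Lipschitz and belongs to $Y^s$, and $q\in W^{2,\infty}$ has compact support. Note that $\xi_0$ does not depend on the boxes. Scaling (4) gives
$$|(P_Kq-P_{B_n}q,\phi^{(n)})|\ge cr_n^{N+2}(k_n/r_n)^\beta,\qquad\|\phi^{(n)}\|_2\le Cr_n^{-2}.$$
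The assertion follows from (3), Lemma 1 and $n\le C|\log k_n|$. ∎

## 5. Construction of Cell Bounds Which Attain the Lower Bound

**THEOREM 2.** *Let $N=2$ or $3$ and $1\le s<2$. Assume (i) and (ii), and let $\xi_0\le\xi_1$ belong to $Y^s$. There is a box $B$, independent of $A$, $\nu$, $f$ and $Z_d$, such that*
$$\|u-u_B\|\le Ck,\qquad \|y(u)-y(u_B)\|+\|u-P_Kq_B\|\le Ck^\beta.$$
*The constant depends only on $\Omega,A,\nu,s,c_0,C_0$ and on bounds for $\|\xi_i\|_{Y^s}$, $\|f\|$ and $\|Z_d\|$.*

The function $P_Kq_B$ is the postprocessed control of [10].

To construct $B$, we subtract a suitable linear function from $\xi_i$ on each cell and evaluate the remainder at a random point. The main task is to find slopes that serve for all $q$ at once. We first introduce some notation and then prove five lemmas.

Put $\omega(t)=1/(1+t^2)$, and let $z(x)=x-x_T$ on $T$. We write $C_q$ for a constant that may also depend on an upper bound for $\|q\|_2$. Fix $\lambda\in[k,k^{1/2}]$. We define a number $\delta$, a function $d\in U_k$ and reference slopes $\tau_i\in U_k^N$ as follows.

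*The case $s=1$.* By the pointwise Sobolev inequality [7], there is $m\ge0$ with $\|m\|\le C(\|\xi_0\|_1+\|\xi_1\|_1)$ such that, for $x,x'$ outside a null set,
$$|\xi_i(x)-\xi_i(x')|\le|x-x'|\,(m(x)+m(x')),\qquad i=0,1. \tag{8}$$
Put $\delta=k$ and $\tau_i=0$. On each cell, let $d$ be the least number $2^j\delta$, $j=0,1,\dots$, that is at least $8k\,(M(m^2))^{1/2}$.

*The case $s>1$.* Extend the $\xi_i$ to $\mathbb R^N$ so that their gradients are bounded and have $(s-1)$-Hölder constant at most $L$, where $L\ge1$. Put $d=\delta=4Lk\lambda^{s-1}$ and $\tau_i=M\nabla\xi_i$.

In both cases,
$$k^2\le\delta\le Ck,\qquad\|d\|\le C\delta,\qquad M|\xi_i-M\xi_i-\tau_i\cdot z|^2\le Cd^2. \tag{9}$$

The first lemma says that a function cannot often be both small and steep. It is a cellwise form of a standard truncation estimate; compare [3].

**LEMMA 3.** *Let $w\in H^1(\Omega)$ and $G\in H^1(\Omega)^N$ satisfy $|\nabla w-G|\le\theta$ a.e., where $\theta\ge0$ is constant. Let $R>0$, and let $\Gamma$ be a union of cells on which $2\theta\le|MG|\le R/k$. Then*
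$$\int_\Gamma|MG|^2\,\omega(Mw/R)\,dx\le C\big(R\|G\|_1+k^2\|G\|_1^2\big).$$

*Proof.* Put $F=(1-\theta/|G|)_+G$, with $F=0$ where $G=0$. Then $\|F\|_1\le\|G\|_1$ and $F\cdot\nabla w\ge|F|^2$. Green's formula and the trace theorem give
$$\int_\Omega|F|^2\omega(w/R)\le R\int_\Omega F\cdot\nabla\arctan(w/R)\le CR\|G\|_1. \tag{10}$$

Let $V=M|G-MG|^2$. We claim that on each cell of $\Gamma$,
$$|MG|^2\omega(Mw/R)\le C\,M\big(|F|^2\omega(w/R)\big)+CV. \tag{11}$$
This is clear if $V\ge|MG|^2$. Otherwise $M|\nabla w|^2\le CR^2/k^2$, and (ii) yields $M(w^2)\le(Mw)^2+CR^2$. Jensen's inequality for $1/(1+t)$ then gives $\omega(Mw/R)\le CM\omega(w/R)$. Also,
$$|MG|\le2(|MG|-\theta)\le2|F|+2|G-MG|.$$
Square this, multiply by $\omega(w/R)\le1$, and average over the cell. This proves (11).

By (ii), $\int V\le Ck^2\|G\|_1^2$. The lemma follows from (10) and (11). ∎

In the next two lemmas, $(\xi,\tau)$ is either of the pairs $(\xi_i,\tau_i)$. Call $g\in U_k^N$ *admissible* if $k|g-\tau|\le d$. For such $g$ and for $q\in H^2(\Omega)$, put
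$$\varepsilon=k|g-M\nabla q|,\qquad \Phi=\varepsilon\,\omega\Big(\frac{Mq-M\xi}{d+\varepsilon}\Big). \tag{12}$$
Lemma 6 will show that $\Phi$ bounds the error caused by using the slope $g$. Let $\Omega_q$ be the union of the cells on which $k|M\nabla q-\tau|>d$.

**LEMMA 4.** *For every admissible $g$ and every $q\in H^2(\Omega)$,*
$$\int_{\Omega_q}\Phi\,dx\le C_qk^2\lambda^{s-2}.$$

*Proof.* For $j\ge0$, put $\Lambda=2^j\delta/k$ and $r=\min(1,2^j\lambda)$. Let $\Gamma_j$ be the union of the cells on which
$$d\le k\Lambda,\qquad\Lambda<|M\nabla q-\tau|\le2\Lambda.$$
These sets cover $\Omega_q$. Since $|M\nabla q-\tau|\le C_qk^{-N/2}$, they are empty for $j>C_q|\log k|$. On $\Gamma_j$,
$$\Phi\le3k\Lambda\,\omega\Big(\frac{Mq-M\xi}{4k\Lambda}\Big).$$

For nonempty $\Gamma_j$, we construct a function $\zeta$ and a vector field $H$ such that
$$|\nabla\zeta-H|\le\Lambda/4\ \text{ in }\Omega,\qquad\|H\|_1\le Cr^{s-2},$$
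$$|MH-\tau|\le\Lambda/4\ \text{ and }\ |M\zeta-M\xi|\le k\Lambda\ \text{ on }\Gamma_j.$$

If $s>1$, take $\zeta=\xi$, and let $H$ be the mollification of $\nabla\xi$ at radius $r$. Then $|\nabla\xi-H|\le Lr^{s-1}\le\Lambda/4$ and $|\nabla H|\le Cr^{s-2}$, as required.

If $s=1$, take $H=0$ and use a Lipschitz truncation, as in [1]. By (8), after removal of a null set, $\xi$ has Lipschitz constant at most $\Lambda/4$ on $\{m\le\Lambda/8\}$. Let $\zeta$ be an extension with the same constant. A cell of $\Gamma_j$ has $Mm\le\Lambda/8$, so it contains a point $x'$ of this set. Both $M\zeta$ and, by (8), $M\xi$ are then within $k\Lambda/4$ of $\xi(x')$.

Now apply Lemma 3 with $w=q-\zeta$, $G=\nabla q-H$, $\theta=\Lambda/4$ and $R=4k\Lambda$. On $\Gamma_j$ we have $3\Lambda/4\le|MG|\le9\Lambda/4$. Replacing $M\xi$ by $M\zeta$ changes the factor $\omega$ by a bounded ratio. Therefore
$$\int_{\Gamma_j}\Phi\le C_q\frac k\Lambda\big(k\Lambda r^{s-2}+k^2r^{2s-4}\big)\le C_qk^2r^{s-2},$$
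where we used $kr^{s-2}\le\lambda^{s-1}\le\Lambda$. The sum over $j$ is at most $C_qk^2(\lambda^{s-2}+|\log k|)$. The logarithm is absorbed because $\lambda\le k^{1/2}$ and $s<2$. ∎

On the remaining cells the slope must be chosen with care. We combine minimax duality with an estimate for pairwise contacts, in the manner of Córdoba's $L^2$ argument [4].

**LEMMA 5.** *There is an admissible $g$ such that, for all $q\in H^2(\Omega)$,*
$$\int_{\Omega\setminus\Omega_q}\Phi\,dx\le Ck\delta^{1/2}(1+\|q\|_2)^2.$$

*Proof.* Let $W_q=\omega((Mq-M\xi)/d)$ outside $\Omega_q$, and $W_q=0$ on $\Omega_q$. Outside $\Omega_q$ we have $\varepsilon\le2d$, and hence $\Phi\le9\varepsilon W_q$. It is therefore enough to find an admissible $g$ with
$$\Psi_q(g):=(1+\|q\|_2)^{-2}\int_\Omega|g-M\nabla q|\,W_q\le C\delta^{1/2}\quad\text{for all }q. \tag{13}$$

Take finitely many functions $q_\alpha$, and weights $\pi_\alpha\ge0$ with sum one. Put
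$$v_\alpha=M\nabla q_\alpha,\qquad\rho_\alpha=\pi_\alpha(1+\|q_\alpha\|_2)^{-2}W_{q_\alpha}.$$
On each cell let $g=\sum\rho_\alpha v_\alpha/\sum\rho_\alpha$, or $g=\tau$ if the denominator vanishes. This $g$ is admissible. By the Cauchy–Schwarz inequality, the function $\Sigma=\sum\rho_\alpha|g-v_\alpha|$ satisfies
$$\Sigma^2\le\Big(\sum\rho_\alpha\Big)\sum\rho_\alpha|g-v_\alpha|^2=\frac12\sum_{\alpha,\alpha'}\rho_\alpha\rho_{\alpha'}|v_\alpha-v_{\alpha'}|^2. \tag{14}$$

Let $E_j=\{d=2^j\delta\}$, $R=2^{j+1}\delta$ and $w=q_\alpha-q_{\alpha'}$. On the cells of $E_j$ where $W_{q_\alpha}W_{q_{\alpha'}}\ne0$, we have
$$k|M\nabla w|\le R,\qquad W_{q_\alpha}W_{q_{\alpha'}}\le\omega(Mw/R).$$
The second inequality follows from $\omega(t)\omega(t')\le\omega((t-t')/2)$. Apply Lemma 3, with $G=\nabla w$ and $\theta=0$, to each term of (14). Since $k^2\le\delta$ and $\|w\|_2\le(1+\|q_\alpha\|_2)(1+\|q_{\alpha'}\|_2)$, we get
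$$\int_{E_j}\Sigma^2\le C2^j\delta.$$
By (9), $|E_j|\le C4^{-j}$. Consequently
$$\sum\pi_\alpha\Psi_{q_\alpha}(g)=\int_\Omega\Sigma\le C\sum_{j\ge0}2^{-j}(2^j\delta)^{1/2}\le C\delta^{1/2}.$$

The admissible fields form a compact convex set, and each $\Psi_q$ is convex and continuous on it. The minimax theorem [11] therefore allows us to interchange $\min_g$ and $\max_\pi$. This gives (13) for any finite family of functions $q$, always with the same constant. Compactness gives one $g$ for all $q$. ∎

The slopes for $\xi_0$ and $\xi_1$ are chosen separately, so the tilted bounds may cross. We restore their order without changing their means, by an intermediate value argument like that of [6, Lemma 4].

**LEMMA 6.** *Let $g_i$ be admissible for $\xi_i$, and let $\varepsilon_i,\Phi_i$ be the quantities (12). There are bounded functions $a^*\le b^*$ with*
$$Ma^*=M\xi_0,\qquad Mb^*=M\xi_1,\qquad M|a^*-Ma^*|^2+M|b^*-Mb^*|^2\le Cd^2, \tag{15}$$
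*such that for every $q\in H^2(\Omega)$, with $\hat q=Mq+z\cdot M\nabla q$,*
$$\big|M[\hat q]_{\xi_0}^{\xi_1}-M[Mq]_{a^*}^{b^*}\big|\le C(\Phi_0+\Phi_1). \tag{16}$$

*Proof.* We work on one cell and regard $M$ as an expectation. Suppose that $V$ and $V'$ have the same mean $\mu$, have variances at most $CR^2$, and satisfy $|V-V'|\le\epsilon$. Then
$$|M(V_+)-M(V'_+)|\le C\epsilon\,\omega(\mu/R). \tag{17}$$
Indeed, since $t_+=t+(-t)_+$, we may assume $\mu\le0$. Then $V_+-V'_+$ vanishes unless $V>0$ or $V'>0$. By Chebyshev's inequality, these events have probability at most $C\omega(\mu/R)$.

Put $\tilde\xi_i=\xi_i-g_i\cdot z$. This function has mean $M\xi_i$ and, by (9), variance at most $Cd^2$. The functions $\tilde\xi_i-Mq$ and $\xi_i-\hat q$ differ by $(g_i-M\nabla q)\cdot z$. Thus (17), with $R=d+\varepsilon_i$, gives
$$\begin{aligned}|M(\xi_0-\hat q)_+-M(\tilde\xi_0-Mq)_+|&\le C\Phi_0,\\ |M(\hat q-\xi_1)_+-M(Mq-\tilde\xi_1)_+|&\le C\Phi_1.\end{aligned} \tag{18}$$
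Here and below, positive parts are taken before the outer mean.

Let $\Delta=\tilde\xi_1-\tilde\xi_0$ and $\epsilon=k|g_1-g_0|$. Then $\Delta\ge-\epsilon$ and $(\Delta-\epsilon)_+\le\xi_1-\xi_0$, so that
$$M(\Delta-\epsilon)_+\le M\Delta\le M(\Delta_+).$$
Choose $t_0\in[0,\epsilon]$ with $M(\Delta-t_0)_+=M\Delta$, and set
$$a^*=\tilde\xi_0,\qquad b^*=\tilde\xi_0+(\Delta-t_0)_+.$$
Taking a positive part does not increase variance, so (15) holds.

The correction $e=b^*-\tilde\xi_1=\max(-t_0,-\Delta)$ has mean zero and modulus at most $\epsilon$. It is positive only where $\Delta<0$. Since $M\Delta\ge0$, Chebyshev's inequality gives $M|e|\le C\epsilon\,\omega(M\Delta/d)$. Together with (17), this shows that for every real $t$,
$$\begin{aligned}|M(t-b^*)_+-M(t-\tilde\xi_1)_+|&\le C\epsilon\min\Big\{\omega\Big(\frac{M\xi_1-M\xi_0}d\Big),\ \omega\Big(\frac{t-M\xi_1}d\Big)\Big\}\\&\le C\epsilon\min_{i=0,1}\omega\Big(\frac{t-M\xi_i}d\Big).\end{aligned}$$
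For $t=Mq$ this is at most $C(\Phi_0+\Phi_1)$, because $\epsilon\le\varepsilon_0+\varepsilon_1$. Now (1) and (18) give (16). ∎

It remains to replace $a^*$ and $b^*$ by constants on each cell. We use three standard results, in which $\pm_T$ denotes independent random signs.

* *Symmetrization* [9]. For independent bounded random functions $Y_T$ on a common index set, $\mathbb E\sup|\sum(Y_T-\mathbb EY_T)|\le2\,\mathbb E\sup|\sum\pm_TY_T|$.
* *Dudley's inequality* [9]. If $0\in\mathcal V\subset\mathbb R^n$ and $\mathcal V$ has Euclidean covering numbers $\mathcal N(t)$, then $\mathbb E\sup_{v\in\mathcal V}|\sum\pm_Tv_T|\le C\int_0^{\operatorname{diam}\mathcal V}(\log\mathcal N(t))^{1/2}dt$.
* *The Birman–Solomjak estimate* [2]. For $N\le3$, the unit ball of $H^2(\Omega)$ can be covered by $\exp(Ct^{-N/2})$ balls of radius $t$ in the maximum norm.

**LEMMA 7.** *Let $N=2$ or $3$, and let $a^*,b^*$ be as in Lemma 6. There are $a\le b$ in $U_k$ with $\|a-M\xi_0\|+\|b-M\xi_1\|\le C\delta$ such that, for all $q,\phi\in H^2(\Omega)$,*
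$$\big|([Mq]_a^b-M[Mq]_{a^*}^{b^*},\ \phi)\big|\le C_qk\delta^{1/2}\|\phi\|_2. \tag{19}$$

*Proof.* Choose one point in each cell, uniformly and independently. Let $a$ and $b$ be the values of $a^*$ and $b^*$ at that point. Put
$$v_q=[Mq]_a^b-[Mq]_{M\xi_0}^{M\xi_1},\qquad v^*=|a-M\xi_0|+|b-M\xi_1|.$$
Then $|v_q|\le v^*$ and $\|v_q-v_{q'}\|\le2\|q-q'\|$. By (15) and (9), $\mathbb E\|v^*\|^2\le C\delta^2$.

The inner product in (19) is $(v_q-\mathbb Ev_q,M\phi)$, a sum of independent centered terms. For $\rho\ge1$, let $Z_\rho$ be the supremum of its modulus over $\|q\|_2\le\rho$ and $\|\phi\|_2\le1$.

Symmetrize, and condition on the chosen points. The functions $v_qM\phi$ lie in an $L^2$ ball of radius $C\|v^*\|$, and
$$\|v_qM\phi-v_{q'}M\phi'\|\le C\|q-q'\|_\infty+\|v^*\|\,\|\phi-\phi'\|_\infty.$$
The logarithm of their $L^2$ covering number at radius $t$ is therefore at most $C((\rho+\|v^*\|)/t)^{N/2}$. For $v\in U_k$, the vector $(|T|\,v|_T)_T$ has Euclidean length at most $Ck^{N/2}\|v\|$. Dudley's inequality now gives
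$$\mathbb EZ_\rho\le Ck^{N/2}\,\mathbb E\int_0^{C\|v^*\|}\Big(\frac{\rho+\|v^*\|}t\Big)^{N/4}dt\le C\rho\,k^{N/2}\delta^{1-N/4}\le C\rho\,k\delta^{1/2}.$$
The last step uses $N\ge2$ and $\delta\ge k^2$. Thus
$$\delta^{-1}\|v^*\|+(k\delta^{1/2})^{-1}\sum_{j\ge0}4^{-j}Z_{2^j}$$
has expectation at most $C$. Any outcome for which it does not exceed its expectation proves the lemma. ∎

*Proof (Theorem 2).* Take $\lambda=k^{1/(3-s)}$. Then $\delta\le C\lambda^2$, so that
$$k\delta^{1/2}+k^2\lambda^{s-2}\le Ck\lambda=Ck^\beta.$$
Choose $g_0,g_1$ by Lemma 5, then $a^*,b^*$ by Lemma 6, and finally the bounds of $B$ by Lemma 7. None of these choices involves $A$, $\nu$, $f$ or $Z_d$.

Let $q$ be given by (2). Since $\|u\|\le\|\xi_0\|+\|\xi_1\|$, the norm $\|q\|_2$ is bounded in terms of the data. By (1), so is $\|u\|_1$. For $\phi\in X$, write
$$\begin{aligned}(P_Kq-P_Bq,\phi)={}&(u-Mu,\ \phi-M\phi)+\big(M[q]_{\xi_0}^{\xi_1}-M[\hat q]_{\xi_0}^{\xi_1},\ \phi\big)\\&+\big(M[\hat q]_{\xi_0}^{\xi_1}-M[Mq]_{a^*}^{b^*},\ \phi\big)+\big(M[Mq]_{a^*}^{b^*}-[Mq]_a^b,\ \phi\big).\end{aligned} \tag{20}$$

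The first term is at most $Ck^2\|\phi\|_1$ in modulus, by (ii). So is the second, since two applications of (ii) give $\|q-\hat q\|\le Ck^2\|q\|_2$. The third is at most $Ck^\beta\|\phi\|_\infty\le Ck^\beta\|\phi\|_2$, by Lemmas 4, 5 and 6. The fourth is at most $Ck^\beta\|\phi\|_2$, by Lemma 7.

Lemma 1 gives the estimate for the state. By (2), it follows that
$$\|u-P_Kq_B\|\le\|q-q_B\|\le Ck^\beta.$$
Finally,
$$\|u-u_B\|\le\|q-Mq\|+\|\xi_0-a\|+\|\xi_1-b\|+\|q-q_B\|\le Ck.\qquad∎$$

## 6. The Order of Convergence Obtained with Cell Means

**THEOREM 3.** *Let $1\le s<2$, assume (i) and (ii), and let $B=K_k$.*

(a) *If $N\le3$ and $\xi_0,\xi_1\in Y^s$, then $\|y(u)-y(u_B)\|\le Ck^s$, with $C$ as in Theorem 2.*

(b) *Let $N\ge1$, $f=0$ and $\xi_1=3$. For each $k$ there are a smooth $\xi_0$ and a target, with $\|\xi_0\|_{Y^s}+\|\nabla\xi_0\|_\infty+\|Z_d\|_\infty\le C$, such that $\|y(u)-y(u_B)\|\ge ck^s$.*

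*Proof.* (a) The case $s=1$ is Falk's estimate. In general, use (20) with $\lambda=k$, $g_i=\tau_i$, $a=M\xi_0$ and $b=M\xi_1$. Now $\delta\le Ck^s$. Lemma 4, together with $\Phi_i\le2d$ outside the corresponding set $\Omega_q$, gives $\int\Phi_i\le Ck^s$. By (15), the last term of (20) is at most $C\delta\|\phi\|$. Apply Lemma 1.

(b) Fix $\phi\ge0$ in $C_0^\infty(\Omega)$ with $\int\phi=1$. By Plancherel's theorem, on each cell
$$\int_{\mathbb R^N}|Me^{i\eta\cdot x}|^2\,d\eta=(2\pi)^N/|T|\le Ck^{-N}.$$
Average over $|\eta|\le C_1/k$, with $C_1$ large. We find an $\eta$ in this ball with $\int|Me^{i\eta\cdot x}|\,\phi\,dx\le1/2$.

Put $\xi_0=k^s\cos(\eta\cdot x+t)$ and $q=0$. Then
$$(P_Kq-P_Bq,\phi)=\big((\xi_0)_+-(M\xi_0)_+,\ \phi\big).$$
The mean of this quantity over $0\le t\le2\pi$ is
$$\frac{k^s}\pi\int\big(1-|Me^{i\eta\cdot x}|\big)\phi\,dx\ge\frac{k^s}{2\pi}.$$
Choose $t$ at which the quantity is at least its mean, and use (3) and Lemma 1. ∎

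## 7. Discussion of the Estimates

Theorem 3 shows that the first-order state estimate of [6] is sharp for the scheme and the class of bounds considered there. The scheme itself can be improved, since
$$\beta-s=\frac{(2-s)^2}{3-s}>0.$$
By Theorems 1 and 2, this is the entire gain available from the cell bounds on uniform meshes in dimensions two and three.

The gain survives the numerical solution of the state equation. Suppose, as in [6], that $S$ is replaced by a linear operator $S_h$ with $\|(S-S_h)v\|\le Ch^\gamma\|v\|$. Let $u_B^h$ be the resulting minimizer over the box of Theorem 2. Adding the two variational inequalities gives
$$\nu\|u_B-u_B^h\|\le\big\|S^*(S(f+u_B)-Z_d)-S_h^*(S_h(f+u_B)-Z_d)\big\|\le Ch^\gamma.$$
Hence
$$\|y(u)-S_h(f+u_B^h)\|\le C(k^\beta+h^\gamma).$$
For Falk's class of bounds, a state accuracy $\epsilon$ thus needs of the order of $\epsilon^{-2N/3}$ control unknowns in the worst case, against $\epsilon^{-N}$ with cell means.

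One might try to avoid the barrier by discretizing $v-\xi_0$ instead of $v$. This does not help. For any fixed $\psi\in L^2(\Omega)$,
$$P_{\psi+B}\,q=\psi-M\psi+[Mq]_{a+M\psi}^{b+M\psi}.$$
The term $\psi-M\psi$ drops out of (7), because $\int F_j''\,dt=0$. Theorem 1(a) therefore holds for all translates of boxes. It does not cover constraints that couple different cells, or the variational discretization of Hinze [8].

Some questions remain open. Our proof of Theorem 2 gives no efficient procedure for finding the slopes of Lemma 5, and it covers only $N=2$ and $3$. Theorem 1 uses the alignment of the centroids. It rules out a better estimate under (i) and (ii) alone, but it leaves open whether specially chosen irregular meshes allow a higher order.
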